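# Overparameterized Deep Neural Network Regression with Functional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks fitted to principal component scores are known to predict at the minimax rate, up to logarithmic factors, in functional linear and generalized linear models. The existing proof needs the true eigenfunctions and a network with about as many parameters as inputs. We show that fully connected networks of arbitrary width and depth $n^{o(1)}$, trained on estimated scores with a penalty on the weights, attain the minimax rate with no logarithmic factor. For Gaussian covariates in the linear model, the fitted network agrees to first order with principal component regression. The proof rests on a structure theorem for deep networks whose norm is close to their average slope. It requires a Fisher information bound on the covariate. We show that this condition cannot be dropped, and that in the linear model a skip connection makes it unnecessary.

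## 1. Introduction

Spectra, load curves and activity profiles are recorded as functions, and a central task of functional data analysis is to predict a scalar outcome from such a record (Hsing & Eubank, 2015). A curve has infinitely many principal component scores. A predictor typically uses the first $K$, and the best $K$ grows polynomially with the sample size $n$.

Zhou, Hong, Ding & Wang (2026) asked whether a deep neural network (DNN) fitted to these scores can match the classical estimators. When the eigenvalues decay like $k^{-a}$ and the slope coefficients like $k^{-b}$, their Theorems 3.4 and 3.7 bound the prediction error by $n^{-(a+2b-1)/(a+2b)}$ times a power of $\log n$. Their inputs use the true eigenfunctions, and their proof takes the entropy of the network class to be of order $K\log n$. This is the entropy of a model with $O(K)$ parameters, whereas a first layer of width $w$ already has $wK$. The argument therefore loses a power of $n$ once the width grows polynomially.

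In this paper we remove the restriction on the width, the logarithmic factor and the knowledge of the eigenfunctions. We treat the linear model first and then generalized linear models. The rate itself is classical for estimators that are linear in the curve. What is new is that deep networks of any width attain it, while remaining able to fit nonlinear regression functions. The main price is a smoothness condition on the law of the covariate.

Section 2 reviews earlier work and Section 3 states the results. Appendix A examines the condition on the covariate, and Appendices B and C contain the proofs.

## 2. Background and Literature Review

### 2.1. Regression Models with Functional Covariates

Let $X$ be a random element of $\mathcal L^2[0,1]$ with mean $\mu$ and covariance operator $\Sigma$. Write $X=\mu+\sum_k\xi_k\phi_k$, where $(\lambda_k,\phi_k)$ are the eigenpairs of $\Sigma$. The functional linear model is
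$$Y=f_0(X)+\varepsilon,\qquad f_0(X)=\alpha+\langle\beta,X-\mu\rangle. \tag{1}$$
Hall & Horowitz (2007) found the optimal rate for estimating $\beta$. Optimal prediction rates appear in Cardot & Johannes (2010) and Cai & Yuan (2012). Dou et al. (2012) treated exponential families, and Yan & Yao (2026) treated discretely observed curves. All these estimators build the linearity of $f_0$ into the fit.

### 2.2. Deep Neural Network Regression

One line of work controls a network through its number of parameters (Schmidt-Hieber, 2020). In this setting Nagler (2026) removed the logarithmic factors for Hölder classes in fixed dimension. For functional covariates, Zhou et al. (2026) and Jiao & McKeague (2026) obtain polynomial rates, the latter for broad nonlinear classes. Both restrict the network size and lose logarithmic factors.

A second line controls the norm of the weights (Neyshabur et al., 2015; Golowich et al., 2018). It allows any width, but its dimension-free bounds have order $n^{-1/2}$. Over a norm ball of two-layer networks in dimension $d$, the minimax rate is $n^{-(d+3)/(2d+3)}$ up to logarithms (Parhi & Nowak, 2023). This exponent tends to $1/2$ as $d$ grows, while the exponent we need exceeds $1/2$.

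The closest results concern two-layer networks and linear targets. Wang et al. (2022) show that weight decay recovers a linear model at any width when the network has a skip connection, together with a normalization layer in the noisy case. Boursier & Flammarion (2024) prove convergence of training to least squares under a specific data model. Our main theorems concern deep networks with neither skip connections nor normalization.

## 3. Deep Regression with Functional Covariates

For a random variable $U$, put $\|U\|_{(q)}=\sup_{p\ge2}p^{-1/q}(\mathbb E|U|^p)^{1/p}$. This is the sub-exponential norm for $q=1$ and the sub-Gaussian norm for $q=2$. The letter $C$ denotes constants that depend neither on $n$ nor on the architecture.

**Assumption 3.1.** $\lambda_k\asymp k^{-a}$ for some $a>1$.

**Assumption 3.2.** $\sup_k\|\xi_k/\sqrt{\lambda_k}\|_{(q)}\le C$, where $q\in\{1,2\}$ is specified in each result.

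**Assumption 3.3.** There is $J<\infty$ such that, for every bounded $h:\mathcal L^2[0,1]\to\mathbb R$ with bounded continuous gradient,
$$\|\Sigma^{1/2}\,\mathbb E\nabla h(X)\|\le J\{\mathbb Eh(X)^2\}^{1/2}.$$

The first two assumptions follow Zhou et al. (2026), except that we place the tail condition on the standardized scores. The third is a Fisher information bound. By integration by parts and Bessel's inequality, it holds if the standardized scores are independent with Fisher information at most $J^2$. In particular, it holds for every Gaussian process with $J=1$. Conditioning shows that it also holds for $X'+X''$ whenever $X'$ satisfies it, $X''$ is independent of $X'$, and $\Sigma\preceq C\operatorname{Cov}(X')$.

**Inputs.** Let $b>1/2$ be the smoothness of the slope, and set
$$s=\frac{a+2b-1}2>\frac12,\qquad K\asymp n^{1/(a+2b)},\qquad r=\sqrt{K/n}\asymp K^{-s}.$$
We split a sample of size $2n$ into halves. The first half gives the sample covariance $\hat\Sigma$, with eigenpairs $(\hat\lambda_k,\hat\phi_k)$. Fix any $c\in(1/2,s]$, and use the inputs
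$$Z=\big(k^{(a-c)/2}\langle X,\hat\phi_k\rangle\big)_{k\le K}.$$
When $b\ge(a+1)/2$ one may take $c=a$, which gives the unscaled scores.

**Networks.** With $\sigma(y)=\max(y,0)$, let
$$f_W(z)=W_L\,\sigma\big(\cdots\sigma(W_1z+\mathbf b_1)\cdots\big)+\mathbf b_L,\qquad \Omega(W)=\Big(\frac1L\sum_{l=1}^L\|W_l\|_F^2\Big)^{L/2}.$$
The depth satisfies $2\le L\le n^{o(1)}$, and **the widths are arbitrary**. The biases are not penalized, and neither weights nor outputs are bounded. For $L=2$, $\Omega$ is ordinary weight decay.

**Estimator.** Let $\mathbb P_n$ be the average over the second half of the sample. Let $\ell(y,t)=\psi(t)-yt$, so that $\psi(t)=t^2/2$ gives least squares. The estimator $\hat f=f_{\hat W}$ is any network that minimizes
$$Q(W)=\mathbb P_n\ell(Y,f_W(Z))+\rho\,\Omega(W) \tag{2}$$
to within $1/n$. We require, for some fixed $\epsilon>0$,
$$n^{\epsilon}K^{(1-c)_+}/\sqrt n\ \le\ \rho\ \le\ n^{-\epsilon}\sqrt{K/n}. \tag{3}$$
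This range is nonempty for small $\epsilon$, because $c>1/2$.

A chain of single units with large biases reproduces any affine function $\alpha'+\vartheta^\top z$ on the sample, with $\Omega=\|\vartheta\|$. Hence
$$Q(\hat W)\le\inf_{\alpha',\vartheta}\big\{\mathbb P_n\ell(Y,\alpha'+\vartheta^\top Z)+\rho\|\vartheta\|\big\}+1/n. \tag{4}$$
The three theorems below use only (4). They therefore apply to any trained network that passes this test, whose right side is a convex program.

### 3.1. Functional Linear Regression

**Assumption 3.4.** $\beta=\sum_kb_k\phi_k$ with $|b_k|\le Ck^{-b}$. Moreover, $|\alpha|\le C$ and $\operatorname{Var}f_0(X)\ge1/C$.

The variance condition is automatic under the assumption $b_k\asymp k^{-b}$ of Zhou et al. (2026). In model (1) we always assume $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le C$. The prediction error is $\mathfrak R(\hat f,f_0)=\mathbb E_*\{\hat f(Z^*)-f_0(X^*)\}^2$, where $\mathbb E_*$ integrates over a new curve $X^*$.

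**Theorem 3.5.** *In model (1), let Assumptions 3.1–3.4 hold with $q=1$, and let $\rho$ satisfy (3). For every choice of widths, the penalized least squares network satisfies*
$$\mathfrak R(\hat f,f_0)=O_P\big(n^{-\frac{a+2b-1}{a+2b}}\big).$$

This is the minimax rate. Indeed, take a Gaussian design, Gaussian noise and $b_k=\pm k^{-b}$. Changing one sign with $K<k\le2K$ costs Kullback–Leibler divergence $O(1)$, so Assouad's lemma gives a lower bound of order $K^{1-a-2b}$.

For Gaussian curves, the excess width does not even affect the leading constant.

**Theorem 3.6.** *In Theorem 3.5, let $X$ be Gaussian, and let $\hat f_{\rm PCR}$ be the affine least squares fit of $Y$ on $Z$. Then*
$$\mathbb E_*\{\hat f(Z^*)-\hat f_{\rm PCR}(Z^*)\}^2=o_P\big(n^{-\frac{a+2b-1}{a+2b}}\big).$$

The proofs use the *defect* $D=\Omega(W)-\mathbb E\,\partial_uf_W(Z)$, where $u$ is the direction of the true slope. The penalty charges $\rho D$, up to a constant and a negligible term. If $D$ is small, a typical first-layer unit points within $\sqrt D$ of $u$, and a typical path through the network is inactive with probability $O(D)$. Each fact contributes a factor $\sqrt D$ to the stochastic error. Once a linear function and a monotone function of $u^\top z$ are removed, this error is therefore proportional to $D$, and the penalty absorbs it.

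### 3.2. Functional Nonlinear Regression

Now let $Y$ given $X$ have density proportional to $\exp\{yf_0(X)-\psi(f_0(X))\}$ with respect to a fixed measure, with $f_0$ as in (1). The error is measured by $\mathcal B_\psi(t,t')=\psi(t)-\psi(t')-\psi'(t')(t-t')$, the excess negative log-likelihood.

**Assumption 3.7.** The function $\psi$ is finite on $\mathbb R$, $\psi''>0$, and $\log\psi''(t)=o(t^2)$ as $|t|\to\infty$. If $\psi''$ is unbounded, then also $\mathbb E\langle w,X-\mu\rangle^4\le C\langle w,\Sigma w\rangle^2$ for all $w$.

This covers logistic and Poisson regression. Zhou et al. (2026) state only the upper bound on $\psi''$. We add the lower bound and, for unbounded $\psi''$, the moment condition.

**Theorem 3.8.** *Let Assumptions 3.1–3.4 and 3.7 hold with $q=2$, and let $\rho$ satisfy (3). For every choice of widths,*
$$\mathbb E_*\mathcal B_\psi\big(\hat f(Z^*),f_0(X^*)\big)=O_P\big(n^{-\frac{a+2b-1}{a+2b}}\big).$$

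**Remark 3.9.** Theorems 3.5 and 3.8 also hold for the ordinary penalty $\frac\rho2\sum_l\|W_l\|_F^2$ at depth $L>2$, if the minimization is over $\Omega(W)\le M_n$, where $M_n\to\infty$ and $M_n\le n^{o(1)}$.

### 3.3. Functional Nonparametric Regression

The tuning (3) does not force the fit to be linear. The following bound is of a standard type, and we record it to make this point. Write $\|\cdot\|_n$ for the empirical $L^2$ norm.

**Proposition 3.10.** *Let $Y=f_0(X)+\varepsilon$ with $f_0$ arbitrary and $\varepsilon$ as in Section 3.1. Under (3) and Assumptions 3.1 and 3.2 with $q=1$, the penalized least squares network satisfies*
$$\|\hat f-f_0\|_n^2\le\inf_W\big\{4\|f_W-f_0\|_n^2+8\rho\,\Omega(W)\big\}+O_P(1/n).$$

For example, if $a+2b\ge3$, take $c=1$ and $\rho=n^{-1/2+\epsilon}$ with $\epsilon$ small. The same estimator then has in-sample error $O_P(n^{-1/2+\epsilon})$ for every network target of bounded norm in the fitted architecture, and it is minimax when the target is linear. As in Zhou et al. (2026), the tuning depends on $a$ and $b$. We do not address adaptation.

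## A. When Is Smoothness of the Design Needed?

Theorem 3.5 fails by a power of $n$ without Assumption 3.3, even in the absence of noise.

**Proposition A.1.** *Let $b\ge(a+1)/2$ and $c=a$, and let $\rho$ satisfy (3). There is a sequence of noiseless models (1), satisfying Assumptions 3.1, 3.2 and 3.4 with fixed constants, in which the minimizer of (2) has $\mathfrak R(\hat f,f_0)\ge\rho/200\ge n^{-1/2}/200$ with probability tending to one.*

The obstruction is that, on most of a discrete design, a nonlinear network can imitate a linear function at a smaller norm. A skip connection, as in Wang et al. (2022), removes it.

**Proposition A.2.** *In model (1), let Assumptions 3.1, 3.2 with $q=1$, and 3.4 hold. Replace $f_W(z)$ in (2) by $\vartheta^\top z+f_W(z)$, with $\vartheta$ unpenalized, and let $\rho/r\to\infty$. Then the conclusion of Theorem 3.5 holds for every choice of widths.*

## B. Proofs of Theorems

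We condition on the first half of the sample. Since the biases are free, we may translate $Z$ to have mean zero. Let $\Gamma$ be its covariance and $\|\cdot\|_P$ the population $L^2$ norm. We write $x\lessapprox y$ if $x\le n^{o(1)}y$, with a deterministic factor that does not depend on the network. Suprema are read with outer expectation where needed. The following three lemmas are proved in Appendix C.

**Lemma B.1.** *Let Assumptions 3.1 and 3.2 hold. For each $\delta>0$ there is $C$ such that, for large $n$, the following hold with probability at least $1-\delta$ over the first half of the sample.*

*(a) $C^{-1}\operatorname{diag}(k^{-c})\preceq\Gamma\preceq C\operatorname{diag}(k^{-c})$, and*
$$\big\|\,\|\Gamma^{-1/2}Z\|\,\big\|_{(q)}^2\le CK,\qquad \big\|\,\|Z\|\,\big\|_{(q)}^2\le CK^{(1-c)_+}\log n.$$

*(b) Under Assumption 3.4, put $\theta_k=k^{(c-a)/2}\langle\beta,\hat\phi_k\rangle$ and $\Delta=f_0(X)-\alpha-\theta^\top Z$. Then*
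$$\|\Delta\|_P\le Cr,\qquad\|\Delta\|_{(q)}\le Cr\sqrt K,\qquad\|\theta^\top Z\|_{(q)}\le C,$$
$$C^{-1}\le\|\theta\|\le C,\qquad\theta^\top\Gamma^{-1}\theta\le C\log n.$$

*(c) Under Assumption 3.3, $Z$ has a density. For every locally Lipschitz $h$ such that $h$ and $\nabla h$ grow at most linearly,*
$$\|\Gamma^{1/2}\mathbb E\nabla h(Z)\|\le J\|h\|_P. \tag{5}$$

We next embed the networks in a convex set. Let $\mathcal T$ consist of the maps $\max(\cdot,0)$, $\min(\cdot,0)$ and the identity. Let $\mathcal G_1=\{y_0+v^\top z:y_0\in\mathbb R,\ \|v\|\le1\}$. Let $\mathcal G_{l+1}$ consist of all finite sums $y_0+\sum_j\pi_j\tau_j(h_j)$, where $h_j\in\mathcal G_l$, $\tau_j\in\mathcal T$ and $\pi$ is a probability vector. Then
$$\mathcal K=\{(y_0+Rh,\ R):y_0\in\mathbb R,\ R\ge0,\ h\in\mathcal G_L\}$$
is convex. It contains every pair $(\alpha'+\vartheta^\top z,\|\vartheta\|)$, and $f$ is $R$-Lipschitz whenever $(f,R)\in\mathcal K$.

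Fix a unit vector $u$ and $B>0$, and write $t=u^\top z$. On the ball $\|z\|\le B$, let $\mathcal V_1$ be the convex hull of the monotone functions of $t$ bounded by one and the functions $v^\top z/B$ with $\|v\|\le1$. Let $\mathcal V_{l+1}$ be the convex hull of $\{\tau(\varphi):\varphi\in\mathcal V_l,\tau\in\mathcal T\}$. These classes are symmetric, increasing in $l$, and bounded by one.

**Lemma B.2.** *(a) Every network satisfies $(f_W,\Omega(W))\in\mathcal K$.*

*(b) For points $z_i$ in the ball, real weights $w_i$ and independent random signs $\varsigma_i$,*
$$\mathbb E\sup_{\varphi\in\mathcal V_L}\Big|\sum_i\varsigma_iw_i\varphi(z_i)\Big|\le C\sqrt L\,\|w\|.$$

*(c) If $h\in\mathcal G_L$, then $h-h(0)\in2LB\,\mathcal V_L$ on the ball.*

The main step is the following structure lemma. Let $F$ be the distribution function of $T=u^\top Z$, and put
$$\mathcal I=J^2u^\top\Gamma^{-1}u,\qquad A=L^2B\sqrt{1+\mathcal IB^2},\qquad\mathcal C_p=\{z:\|z\|\le B,\ p\le F(t)\le1-p\}.$$
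Note that (5) gives $|\mathbb E\,\partial_uh(Z)|\le\sqrt{\mathcal I}\,\|h\|_P$.

**Lemma B.3.** *Let $Z$ be as in Lemma B.1(c). Let $(f,R)\in\mathcal K$ with $R>0$, let $D=R-\mathbb E\,\partial_uf(Z)$, and let $g$ differ from $f$ by an affine function.*

*(a) For all $z,z'$, we have $|f(z)-f(z')|\le R|t-t'|+2\sqrt{RD}\,\|z-z'\|$.*

*(b) There is $\gamma\in\mathbb R^K$ with*
$$\|\Gamma^{1/2}\gamma\|\le C\big\|g\mathbf 1\{|T|\le3\|T\|_P\}\big\|_P,\qquad\|\gamma-\mathbb E\nabla g(Z)\|\le3D,$$
*and with the following property. For every $p\in(0,1/2]$ with $p\ge4\mathbb P(\|Z\|>B)$, the function $N=g-\gamma^\top z$ coincides on $\mathcal C_p$ with a member of*
$$Cp^{-1/2}(\|g\|_P+AD)\,\mathcal V_L.$$

*Proof of Theorems 3.5 and 3.8.* In both cases $\varepsilon=Y-\psi'(f_0(X))$ is conditionally centered, with conditional variance at most $C\psi''(f_0(X))$. Work on the event of Lemma B.1, where $\delta$ is arbitrary. Put
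$$f^\circ(z)=\alpha+\theta^\top z,\qquad R^\circ=\|\theta\|,\qquad u=\theta/R^\circ,\qquad B=K^{(1-c)_+/2}\log^2n.$$
Then $\mathcal I\le C\log n$ and $1\le A\lessapprox K^{(1-c)_+}$. Also, $\mathbb P(\|Z\|>B)$ is smaller than any power of $1/n$.

For $(f,R)\in\mathcal K$, write
$$g=f-f^\circ,\qquad D=R-\mathbb E\,\partial_uf(Z)\ge0,\qquad\mathcal E(f)=\mathbb E\,\mathcal B_\psi(f(Z),f_0(X)).$$
The defect $D$ is a Bregman distance for the penalty, as in Burger & Osher (2004). Since $a+2b>2$, we may decrease $\epsilon$ so that $r\sqrt K=\sqrt n\,r^2\le n^{-\epsilon}$. Set $\kappa=\epsilon/4$ and
$$\mathcal S=\{(f,R)\in\mathcal K:\ \|g\|_P\le n^\kappa r,\ \ \rho D\le n^\kappa r^2\}.$$

**Step 1: bounds on $\mathcal S$.** By (3),
$$M:=\sup_{\mathcal S}(\|g\|_P+AD)\lessapprox n^{\kappa-\epsilon}\sqrt n\,r^2\le n^{\kappa-2\epsilon},\qquad\sup_{\mathcal S}B^2D\to0. \tag{6}$$
Since $\partial_uf^\circ=R^\circ$,
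$$R-R^\circ=D+\mathbb E\,\partial_ug(Z),\qquad|\mathbb E\,\partial_ug(Z)|\lessapprox n^\kappa r. \tag{7}$$
In particular, $R=R^\circ+o(1)$.

By Chebyshev's inequality, some $z'$ satisfies $|g(z')|\le2\|g\|_P$, $|t'|\le2\|T\|_P$ and $\|z'\|\le B$. Lemma B.3(a) and (6) then give a common envelope on $\mathcal S$:
$$|f|+|f^\circ|+|f_0|\le\Xi:=C(1+|T|+\|Z\|/B+|\Delta|),\qquad\|\Xi\|_{(q)}\le C.$$

Let $G$ be the set of curves for which
$$Z\in\mathcal C_{n^{-4}},\quad\|\Gamma^{-1/2}Z\|\le\sqrt K\log^2n,\quad|\Delta|\le r\sqrt K\log^2n,\quad\Xi\le C_1(\log n)^{1/q}.$$
For large $C_1$ we have $\mathbb P(G^c)\le3n^{-4}$. Thus all $n$ training curves lie in $G$ with probability tending to one. On $|y|\le2C_1(\log n)^{1/q}$, both $\psi''(y)$ and $1/\psi''(y)$ are $\lessapprox1$. This is trivial for least squares and follows from Assumption 3.7 when $q=2$.

The envelope and the growth bound on $\psi''$ give $g^2$ and $\mathcal B_\psi(f,f_0)$ bounded second moments. Their integrals over $G^c$ are therefore $O(n^{-2})$. On $G\cap\{|T|\le3\|T\|_P\}$ the envelope is bounded by a constant. Since $g=f-f_0+\Delta$, Taylor's theorem and Lemma B.3(b) give
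$$\|g\|_P^2\lessapprox\mathcal E(f)+r^2,\qquad\|\Gamma^{1/2}\gamma\|^2\le C\{\mathcal E(f)+r^2\}. \tag{8}$$
Moreover, $\mathcal E(f^\circ)\le\mathbb E[\Delta^2\sup_{|y|\le\Xi}\psi''(y)]\le Cr^2$. For unbounded $\psi''$, this uses Cauchy–Schwarz and the fourth-moment condition for the linear functional $\Delta$.

**Step 2: the empirical process.** We have
$$\ell(Y,f)-\ell(Y,f^\circ)=H_X(g)-\varepsilon\,\gamma^\top Z-\varepsilon N,$$
where $H_X(y)=\psi(f^\circ+y)-\psi(f^\circ)-\psi'(f_0)y$ and $\mathbb EH_X(g)=\mathcal E(f)-\mathcal E(f^\circ)$. Split $G$ into $O(\log n)$ shells
$$G_p=G\cap\{p<\min(F(T),1-F(T))\le2p\},\qquad p=\tfrac14,\tfrac18,\dots,\quad p\ge n^{-4}/2.$$
Each has probability at most $2p$, and on it $N$ coincides with a member of $Cp^{-1/2}M\mathcal V_L$. Symmetrization and Lemma B.2(b), with weights $\varepsilon_i\mathbf 1_{G_p}(X_i)$, give
$$\mathbb E\sup_{\mathcal S}|\mathbb P_n\varepsilon N\mathbf 1_{G_p}|\lessapprox p^{-1/2}M\{\mathbb E\varepsilon^2\mathbf 1_{G_p}/n\}^{1/2}\lessapprox M/\sqrt n\lessapprox n^{\kappa-\epsilon}r^2. \tag{9}$$

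On $G_p$ we have $|\gamma^\top Z|\lessapprox n^\kappa r\sqrt K\le n^{\kappa-\epsilon}$, $|N|\le Cp^{-1/2}M$ and $|\Delta|\lessapprox n^{-\epsilon}$. We also have $|g|\le\Xi\lessapprox1$. Now $H_X(0)=0$ and $H_X'(y)=\psi'(f^\circ+y)-\psi'(f^\circ+\Delta)$. So, on an interval containing zero and all possible values of $g(Z)$, the function $H_X$ is Lipschitz with constant
$$\Lambda_p\lessapprox\min(1,\ p^{-1/2}n^{\kappa-\epsilon}).$$
Apply symmetrization and contraction, and then split $g=\gamma^\top z+N$. Since $\mathbb E\|\mathbb P_n\varsigma\,\Gamma^{-1/2}Z\mathbf 1_{G_p}\|\lessapprox\sqrt{pK/n}$, we obtain
$$\mathbb E\sup_{\mathcal S}|(\mathbb P_n-\mathbb E)H_X(g)\mathbf 1_{G_p}|\lessapprox\Lambda_p\big(n^\kappa r^2\sqrt p+M/\sqrt n\big)\lessapprox n^{2\kappa-\epsilon}r^2. \tag{10}$$

For Remark 3.9, allow a possibly random $\rho'$ with $\rho\lessapprox\rho'\lessapprox\rho$, and define
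$$\Psi(f,R)=\mathbb P_n\{\ell(Y,f)-\ell(Y,f^\circ)\}+\rho'(R-R^\circ).$$
Sum (9) and (10) over the shells, and use (7) with $\rho\le n^{-\epsilon}r$. Uniformly on $\mathcal S$,
$$\Psi(f,R)=\mathcal E(f)-\mathcal E(f^\circ)-\gamma^\top\mathbb P_n\varepsilon Z+\rho'D+o_P(r^2). \tag{11}$$

**Step 3: localization.** Put $V=\|\Gamma^{-1/2}\mathbb P_n\varepsilon Z\|$. Cauchy–Schwarz and Lemma B.1(a) give $\mathbb EV^2\le Cr^2$. With probability tending to one, $V\le r\log n$ and the remainder in (11) is at most $r^2$ in absolute value. Work on this event.

Suppose that $(f,R)\in\mathcal S$ and $\Psi(f,R)\le1/n$. By (8) and (11),
$$\mathcal E(f)+\rho'D\le Cr^2+CV\{\mathcal E(f)+r^2\}^{1/2},$$
and hence
$$\mathcal E(f)+\rho'D\le C(r^2+V^2). \tag{12}$$
It follows that $\|g\|_P\lessapprox r$ and $\rho D\lessapprox r^2$. For large $n$, both inequalities defining $\mathcal S$ are therefore strict.

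We finish with a standard convexity argument (van de Geer, 2016). Take $\rho'=\rho$. The function $\Psi$ is convex on $\mathcal K$ and vanishes at $(f^\circ,R^\circ)$. By (4), it is at most $1/n$ at $(\hat f,\Omega(\hat W))$, and so it is at most $1/n$ on the segment between these pairs. Along the segment, $\|g\|_P$ and $D$ grow linearly from zero. If its endpoint were outside $\mathcal S$, some point of the segment would lie in $\mathcal S$ with one constraint tight, which we have excluded. Thus $(\hat f,\Omega(\hat W))\in\mathcal S$, and (12) gives $\mathcal E(\hat f)=O_P(r^2)$.

In Remark 3.9 the penalty is $\rho\,\Phi(\Omega)$, with $\Phi(R)=\frac L2R^{2/L}$. By concavity, the secant slope of $\Phi$ between $R^\circ$ and $\Omega(\hat W)$ lies in $[1/M_n,CL]$. Take $\rho'$ to be $\rho$ times this slope. Comparison with the chain representing $f^\circ$ gives $\Psi(\hat f,\Omega(\hat W))\le1/n$, and the same argument applies. $\square$

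*Proof of Theorem 3.6.* By Lemma B.3(b) and (6), replacing $\gamma$ by $\mathbb E\nabla g(Z)$ in (11) costs at most $3D\|\mathbb P_n\varepsilon Z\|=O_P(M/\sqrt n)=o_P(r^2)$. Stein's identity gives
$$\{\mathbb E\nabla g(Z)\}^\top\mathbb P_n\varepsilon Z=\langle e,g\rangle_P,\qquad e(z)=z^\top\Gamma^{-1}\mathbb P_n\varepsilon Z.$$
The function $\bar f=\mathbb E\{f_0(X)\mid Z\}$ is affine. Put $\tilde f=\bar f+e$. Completing the square in (11) gives, uniformly on $\mathcal S$,
$$\Psi(f,R)=\tfrac12\|f-\tilde f\|_P^2+\rho D+c_n+o_P(r^2),$$
where $c_n$ does not depend on $(f,R)$.

Let $\tilde\theta$ be the slope of $\tilde f$. Since $\|\tilde f-f^\circ\|_P\le\|\Delta\|_P+V=O_P(r)$ and $c\le s$, we have $\|\tilde\theta-\theta\|^2=O_P(K^cr^2)=O_P(r)$. The defect of $(\tilde f,\|\tilde\theta\|)$ is
$$\|\tilde\theta\|-u^\top\tilde\theta=O_P(\|\tilde\theta-\theta\|^2)=O_P(r).$$
So this pair has $\rho D=o_P(r^2)$, and it lies in $\mathcal S$ with probability tending to one. Comparing with it in (4) gives $\|\hat f-\tilde f\|_P=o_P(r)$.

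Finally, let $\tilde Z=(1,\Gamma^{-1/2}Z)$. By Lemma B.1(a),
$$\mathbb E\|\mathbb P_n\tilde Z\tilde Z^\top-I\|_F^2\le CK^2/n\to0. \tag{13}$$
The residual $f_0-\bar f$ is independent of $Z$ and has variance $O(r^2)$. Thus $\mathbb P_n\tilde Z(Y-\bar f)=(0,\Gamma^{-1/2}\mathbb P_n\varepsilon Z)+O_P(n^{-1/2}+r^2)$. The normal equations give $\|\hat f_{\rm PCR}-\tilde f\|_P=o_P(r)$. $\square$

## C. Proofs of Auxiliary Results

*Proof of Lemma B.1.* We use a relative perturbation argument of a familiar kind; compare Hucker & Wahl (2023). Put $\Sigma_k=\Sigma+k^{-a}I$ and
$$\omega=\|\Sigma_K^{-1/2}(\hat\Sigma-\Sigma)\Sigma_K^{-1/2}\|,\qquad\omega_j=\lambda_j^{-1/2}\|\Sigma_K^{-1/2}(\hat\Sigma-\Sigma)\phi_j\|.$$
We have $\mathbb E\langle(\hat\Sigma-\Sigma)\phi_i,\phi_j\rangle^2\le C\lambda_i\lambda_j/n$ and $\sum_j\lambda_j/(\lambda_j+k^{-a})\le Ck$. Hence $\mathbb E\omega^2\le CK^2/n$ and $\mathbb E\omega_j^2\le Cr^2$. Since $a/2+b>1$, Markov's inequality gives, with probability at least $1-\delta$,
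$$\omega\le CK/\sqrt n=o(1),\qquad\sum_jj^{-a/2-b}\omega_j\le Cr.$$
On this event, the min–max principle gives $\hat\lambda_k\asymp k^{-a}$ for $k\le K+1$. Also,
$$\tfrac12\Sigma_k\preceq\hat\Sigma+k^{-a}I\preceq\tfrac32\Sigma_k\qquad(k\le K). \tag{14}$$

(a) On the span of $\hat\phi_1,\dots,\hat\phi_K$, the quadratic form of $\Sigma_K$ is at most $C$ times that of $\hat\Sigma$. There the forms of $\Sigma$ and $\hat\Sigma$ have ratio $1+O(\omega)$, which gives the bounds on $\Gamma$.

Let $U_k=\|\Sigma_k^{-1/2}(X-\mu)\|$. Minkowski's inequality, applied to $U_k^2$, gives $\|U_k\|_{(q)}^2\le Ck$. By (14), $\sum_{j\le k}j^cZ_j^2\le CU_k^2$. Thus $\|\Gamma^{-1/2}Z\|\le CU_K$ and $\|Z\|^2\le C\sum_kk^{-c}U_k^2$, where $k$ runs over $K$ and the powers of two below $K$. This proves (a).

(b) Let $\Pi_k$ project onto the orthogonal complement of $\hat\phi_1,\dots,\hat\phi_k$. By (14), $\|\Sigma_K^{1/2}\Pi_k\|\le Ck^{-a/2}$ for $k\le K$. The condition $\lambda_j\ge2\hat\lambda_{k+1}$ holds for $j\le k/C$ and implies $j\le Ck$. Under this condition, the identity
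$$(\lambda_j-\hat\Sigma)\Pi_k\phi_j=\Pi_k(\Sigma-\hat\Sigma)\phi_j$$
gives $\|\Pi_k\phi_j\|\le C\lambda_j^{-1/2}k^{-a/2}\omega_j\le C\omega_j$. The remaining coefficients of $\beta$ have $\ell^2$ norm at most $Ck^{1/2-b}$. Therefore
$$k^{-a/2}\|\Pi_k\beta\|\le Ck^{-s}+C\sum_jj^{-a/2-b}\omega_j\le Ck^{-s}\qquad(k\le K).$$

Since $\Delta=\langle\Pi_K\beta,X-\mu\rangle$, we get $\|\Delta\|_P\le Cr$ and $|\Delta|\le CrU_K$. We also get $\sum_{k<j\le\min(2k,K)}\theta_j^2\le Ck^{c-2s}$. Summing over dyadic blocks and using $c\le s$ gives $\|\theta\|\le C$ and $\sum_jj^c\theta_j^2\le C\log n$.

Next, $\|f_0-\alpha\|_{(q)}\le C\sum_kk^{-a/2-b}\le C$, which bounds $\|\theta^\top Z\|_{(q)}$. Finally, $C\|\theta\|\ge\|\theta^\top Z\|_P\ge\|f_0-\alpha\|_P-Cr$, which bounds $\|\theta\|$ from below.

(c) Write $Z=S(X-\mu)$, so that $\Gamma=S\Sigma S^*$. Assumption 3.3, applied to $h(S(\cdot-\mu))$, is exactly (5) for bounded $h$ with bounded continuous gradient. A finite measure on $\mathbb R^K$ whose first distributional derivatives are finite measures has a density (Nualart, 2006, Lemma 2.1.1). Cutoff and mollification now extend (5) to the stated class. $\square$

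*Proof of Lemma B.2.* (a) Each $\mathcal G_l$ is symmetric and contains the constants, and $-\max(y,0)=\min(-y,0)$. By induction, preactivation $i$ of layer $l$ is a constant plus a member of
$$\|W_{l,i\cdot}\|\prod_{j<l}\|W_j\|_F\cdot\mathcal G_l.$$
The induction step is the inequality $\sum_j|W_{l+1,ij}|\,\|W_{l,j\cdot}\|\le\|W_{l+1,i\cdot}\|\,\|W_l\|_F$. It remains to note that $\prod_l\|W_l\|_F\le\Omega(W)$.

(b) We use the exponential peeling argument of Golowich et al. (2018). We may take $w_i\ge0$. Let $S_l$ be the supremum over $\mathcal V_l$; by symmetry, absolute values are unnecessary. Order the points by $u^\top z_i$. Summation by parts and Doob's inequality bound the expected supremum over monotone functions by $6\|w\|$. Cauchy–Schwarz bounds that over linear functions by $\|w\|$. By bounded differences,
$$\mathbb Ee^{xS_1}\le\exp(7x\|w\|+x^2\|w\|^2/2)\qquad(x>0).$$
The contraction inequality says that applying 1-Lipschitz maps vanishing at zero to the coordinates cannot increase $\mathbb E\Phi(\sup\sum_i\varsigma_iy_i)$, for convex increasing $\Phi$ (Ledoux & Talagrand, 1991, (4.20)). Since $\mathcal T$ has three elements, $\mathbb Ee^{xS_{l+1}}\le3\,\mathbb Ee^{xS_l}$. Jensen's inequality with $x=\sqrt L/\|w\|$ proves (b).

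(c) We represent a function by a random path, as in Barron & Klusowski (2018). Unfold $h_L\in\mathcal G_L$ into a finite tree, and descend from the root by choosing each child with its weight $\pi_j$. This produces a path
$$(\tau_{L-1},h_{L-1}),\dots,(\tau_1,h_1),\qquad h_1(z)=y_0+v^\top z.$$
Write $\mathsf E$ for the average over paths, and $\mathsf E_l$ for the average given the path down to level $l$.

Fix $u_0\in\{0,u\}$. Obtain $\bar h_l$ from $h_l$ by replacing every leaf vector $v$ by $u_0$, keeping all constants. Then $\bar h_l$ is a nondecreasing function of $t$. With $d_l=\mathsf E_l\|v-u_0\|$, we have $|h_l-\bar h_l|\le Bd_l$ on the ball. We claim that
$$h_l-\bar h_l\in(2l-1)Bd_l\mathcal V_l,\qquad\tau_l(h_l)-\tau_l(\bar h_l)\in(2l+1)Bd_l\mathcal V_{l+1}. \tag{15}$$

The first inclusion is clear for $l=1$. Suppose it holds at level $l$. Put $e=h_l-\bar h_l$, and let $\tilde h$ be $\bar h_l$ clipped to $[-Bd_l,Bd_l]$. Because $|e|\le Bd_l$,
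$$\tau_l(\bar h_l+e)-\tau_l(\bar h_l)=\tau_l(\tilde h+e)-\tau_l(\tilde h).$$
Both $\tilde h$ and $\tau_l(\tilde h)$ belong to $Bd_l\mathcal V_1$, so $\tilde h+e\in2lBd_l\mathcal V_l$. This gives the second inclusion. Averaging over children gives the first inclusion at level $l+1$. For $u_0=0$ we have $\bar h_L=h_L(0)$ and $d_L\le1$, which proves (c). $\square$

*Proof of Lemma B.3.* By scaling, take $R=1$. Use the preceding notation with $h_L=f$ and $u_0=u$.

**The defect controls the paths.** Let $O_l$ be $\{h_l>0\}$, $\{h_l<0\}$ or $\mathbb R^K$, according as $\tau_l$ is the maximum, the minimum or the identity. Put $P_l=\mathbb P(Z\in O_1\cap\dots\cap O_l)$ and $x=u^\top v\in[-1,1]$. Almost everywhere,
$$\nabla\tau_l(h_l)=\mathsf E_l[v\mathbf 1_{O_1\cap\dots\cap O_l}],\qquad\nabla f=\mathsf E[v\mathbf 1_{O_1\cap\dots\cap O_{L-1}}].$$
Hence $D=\mathsf E(1-xP_{L-1})$, and $\delta_l:=1-\mathbb E\,\partial_u\tau_l(h_l)(Z)$ equals $\mathsf E_l(1-xP_l)$. For $y\in[0,1]$,
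$$\max\{1-y,(1-x)/2\}\le1-xy\le(1-x)+(1-y).$$
Together with $\|v-u\|^2\le2(1-x)$, this gives
$$\mathsf E(1-P_{L-1})\le D,\qquad\mathsf Ed_l^2\le\mathsf E\|v-u\|^2\le4D,\qquad\mathsf E\delta_l\le3D. \tag{16}$$
Part (a) follows, since $|f(z)-f(z')|\le\mathsf E|v^\top(z-z')|$.

**Small values are rare.** Let $h\ge0$ be 1-Lipschitz, let $y>0$, and put $\pi=\mathbb P(h(Z)<y)$. We have $1-\partial_uh\ge0$. Applying (5) to $(y-h)_+$ gives
$$\pi\le\mathbb E(1-\partial_uh)+\mathbb E[\partial_uh\,\mathbf 1\{h<y\}]\le\mathbb E(1-\partial_uh)+y\sqrt{\mathcal I\pi}.$$
Therefore
$$\mathbb P(h(Z)<y)\le2\,\mathbb E(1-\partial_uh)+\mathcal Iy^2. \tag{17}$$
The same holds with $-u$ in place of $u$.

**The nonlinear part.** The map $\nu_l(y)=\tau_l(y)-y$ is nonincreasing. Telescoping along the path gives $f=\text{const}+(\mathsf Ev)^\top z+\sum_{l<L}\mathsf E\nu_l(h_l)$. Thus
$$f(z)=(\mathsf Ev)^\top z+m(t)+\sum_{l<L}\mathsf E\zeta_l(z),\qquad\zeta_l=\nu_l(h_l)-\nu_l(\bar h_l), \tag{18}$$
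where $m$ is nonincreasing. By (15), $\zeta_l\in4LBd_l\mathcal V_L$.

Let $p\ge2\mathbb P(\|Z\|>B)$, and suppose $\zeta_l(z_0)\ne0$ for some $z_0\in\mathcal C_p$. If $\tau_l$ is the maximum, then $h_l(z_0)<0$ or $\bar h_l(z_0)<0$. In either case $\bar h_l(z_0)<Bd_l$, and $d_l>0$. By monotonicity, $\tau_l(h_l)<2Bd_l$ at every point of the ball with $t\le t_0$. These points have probability at least $p/2$, so (17) gives
$$p/2\le2\delta_l+4\mathcal IB^2d_l^2. \tag{19}$$
If $\tau_l$ is the minimum, the same argument applies to $-\tau_l(h_l)$, the direction $-u$ and the points with $t\ge t_0$. If $\tau_l$ is the identity, then $\zeta_l=0$.

By (16) and Markov's inequality, the paths satisfying (19) have total weight at most $C(1+\mathcal IB^2)D/p$. Cauchy–Schwarz now gives
$$\mathsf E\big[d_l\,\mathbf 1\{\zeta_l\not\equiv0\text{ on }\mathcal C_p\}\big]\le C\sqrt{1+\mathcal IB^2}\;p^{-1/2}D.$$
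Hence the sum in (18) coincides on $\mathcal C_p$ with a member of $Cp^{-1/2}AD\,\mathcal V_L$.

**The linear part.** Let $\chi(t)$ equal one for $|t|\le2\|T\|_P$, vanish for $|t|\ge3\|T\|_P$, and be linear in between. Then $\mathbb E\chi(T)\ge3/4$. Define
$$\gamma=\mathbb E[\chi(T)\nabla g(Z)]/\mathbb E\chi(T).$$
We have $\chi\nabla g=\nabla(\chi g)-\chi'gu$ and $|\chi'|\,\|\Gamma^{1/2}u\|\le1$. So (5) gives the stated bound on $\|\Gamma^{1/2}\gamma\|$, and in particular $\|N\|_P\le C\|g\|_P$.

By (16), $\mathbb E\|\nabla f(Z)-\mathsf Ev\|\le D$. If $\vartheta$ is the slope of the affine function $f-g$, it follows that
$$\|\mathsf Ev-\vartheta-\gamma\|\le4D/3,\qquad\|\gamma-\mathbb E\nabla g(Z)\|\le3D.$$
Absorb the constants into $m$. Then (18) reads $N=m(t)+\zeta$, where $\zeta$ coincides on $\mathcal C_p$ with a member of $Cp^{-1/2}AD\,\mathcal V_L$ whenever $p\ge2\mathbb P(\|Z\|>B)$.

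**The monotone part.** Let $p\ge4\mathbb P(\|Z\|>B)$. The set $\{\|z\|\le B,\ p/2\le F(t)<p\}$ has probability at least $p/4$ and lies in $\mathcal C_{p/2}$. It therefore contains a point $z'$ with $|N(z')|\le2p^{-1/2}\|N\|_P$. Every point of $\mathcal C_p$ has $t>t'$, so on $\mathcal C_p$
$$m(t)\le m(t')\le|N(z')|+|\zeta(z')|\le Cp^{-1/2}(\|g\|_P+AD).$$
The upper tail of $T$ gives the matching lower bound. Clipping $m$ at these bounds does not change it on $\mathcal C_p$ and yields a member of $Cp^{-1/2}(\|g\|_P+AD)\mathcal V_1$. This proves (b). $\square$

*Proof of Proposition 3.10.* Take $B$ as in Appendix B and any unit vector $u$. All $Z_i$ lie in the ball with probability tending to one. By Lemma B.2 and symmetrization, uniformly in $W$,
$$|\mathbb P_n\varepsilon\{f_W-f_W(0)\}|\le\Omega(W)\,O_P(L^{3/2}B/\sqrt n). \tag{20}$$
Put $\bar\varepsilon=\mathbb P_n\varepsilon=O_P(n^{-1/2})$. By (3) and (20), with probability tending to one, $|\mathbb P_n(\varepsilon-\bar\varepsilon)f_W|\le\rho\,\Omega(W)$ for all $W$. Expanding $Q(\hat W)\le Q(W)+1/n$ then gives
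$$\|\hat f-f_0-\bar\varepsilon\|_n^2\le\|f_W-f_0-\bar\varepsilon\|_n^2+4\rho\,\Omega(W)+2/n.$$
Two applications of $(x+y)^2\le2x^2+2y^2$ finish the proof. $\square$

*Proof of Proposition A.1.* For an orthonormal basis $(e_k)$, let
$$X=x_1e_1+x_2e_2+\sum_{k\ge3}k^{-a/2}\eta_ke_k,\qquad Y=x_2.$$
The $\eta_k$ are independent standard normal variables, independent of $(x_1,x_2)$. The pair $(x_1,x_2)$ equals $(0,0)$ with probability $\rho$, and is otherwise uniform on $\{(0,1),(1,0),(2,0)\}$. Its covariance has a nonsingular limit. So $e_1$ and $e_2$ lie in the span of boundedly many leading eigenfunctions, and the stated assumptions hold uniformly.

The function $\sigma\{(x_2-x_1+1)/2\}$ equals $Y$, except at $(0,0)$, where it equals $1/2$. Apply Lemma B.1(b) to the slope $(e_2-e_1)/2$. Since $c=a$, it yields a chain of single units with $\Omega\le1/\sqrt2$ that approximates this function to within $O_P(r)$ in $\|\cdot\|_n$. As $r^2=o(\rho)$, the chain satisfies
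$$\tfrac12\|Y-f_W\|_n^2+\rho\,\Omega(W)\le\{1/8+1/\sqrt2+o_P(1)\}\rho.$$
With probability tending to one, therefore, $\Omega(\hat W)\le0.9$, and $\hat f$ is a $0.9$-Lipschitz function of the curve.

Consider two curves with the same $\eta$ and with $(x_1,x_2)$ equal to $(0,0)$ and $(0,1)$. They are at distance one, and their responses differ by one. The two squared errors of $\hat f$ thus sum to at least $1/200$. Each of the two values of $(x_1,x_2)$ has probability at least $\rho$, and integrating over $\eta$ proves the claim. $\square$

*Proof of Proposition A.2.* Write $\hat f-f^\circ=h+N$, where $h$ is affine and $N=f_{\hat W}-f_{\hat W}(0)$. Put $R=\Omega(\hat W)$ and $x=\|\hat f-f_0\|_n$. By (13), which does not use Gaussianity, $\|\cdot\|_n$ and $\|\cdot\|_P$ are comparable on affine functions with probability tending to one.

Since $|N(z)|\le\|\hat W_1z\|\prod_{l\ge2}\|\hat W_l\|_F$ and $\Gamma\preceq CI$, we have $\|N\|_n+\|N\|_P\le CR$. Hence $\|h\|_n\le x+CR+O_P(r)$. Also, $|\mathbb P_n\varepsilon h|\le O_P(r)\|h\|_n$, and (20) gives $|\mathbb P_n\varepsilon N|\le o_P(r)R$. Comparison with $f^\circ$, which now carries no penalty, yields
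$$x^2/2+\rho R\le O_P(r)(x+R+r).$$
As $\rho/r\to\infty$, we get $x=O_P(r)$ and $R=o_P(r)$. Consequently,
$$\|\hat f-f_0\|_P\le\|h\|_P+\|N\|_P+\|\Delta\|_P=O_P(r).\qquad\square$$
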